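\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Risk}{\operatorname{Risk}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\title{The sharp order of inclusion probabilities that determines kriging risk under undetectable preferential sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Suppose that a preferential sampling mechanism has the same observation law as an independent or simple random design, and the same conditional inclusion probabilities up to order $k$. We prove that the risk of kriging is determined to relative error $\delta$ once $k$ is a constant multiple of $(\sigma/\tau)\log(1/\delta)$, where $\sigma^2$ bounds the field variance and $\tau^2\leq\sigma^2$ is the measurement-error variance. The sample size, the dimension and the covariance function do not enter. This order is sharp: below it, the ranking of two kriging predictors can be reversed undetectably. Without the constraint on the observation law, the necessary and sufficient order is logarithmic in the sample size.
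\end{abstract}

\section{Introduction}
When sampling locations depend on the field, the nominal kriging variance need not be the true prediction risk \citep{diggle2010}. The usual models describe this dependence through an intensity, although actual designs also involve interactions between sites \citep{gray2023}. \citet{shirota2026} showed, by selecting two of four sites, that conditional site inclusion probabilities and the complete observation law can leave a risk ranking undetermined. That example leaves open how large the ambiguity can be and what further knowledge of the design controls it. We ask how many orders of joint inclusion probabilities are needed to determine the risk of kriging to a given relative accuracy.

Kriging inverts a matrix involving all $n$ sites, so one might expect the answer to grow with $n$. It does not. Order $C(\sigma/\tau)\log(1/\delta)$ gives relative accuracy $\delta$ for every covariance function and every sample size, with $C$ an absolute constant (Theorem~\ref{thm:upper}). Because the bound is relative, it remains informative under infill sampling, where the risk tends to zero. A construction with positive mechanisms and identical observation laws shows that the dependence on both $\sigma/\tau$ and $\delta$ is optimal (Theorem~\ref{thm:lower}). If the observation law is left unconstrained, the required order becomes proportional to $\log n$. In that form the result also covers preferential baselines and arbitrarily misspecified covariances (Theorem~\ref{thm:free}).

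Conditions on inclusion probabilities of a few orders are standard for Horvitz--Thompson statistics, which are linear in the inclusion indicators \citep{boistard2017}. For nonlinear statistics, the idea of controlling limited independence by low-degree approximation comes from pseudorandomness \citep{bazzi2009,braverman2010}. Expansions of a predictor in its sampling indicators were studied by \citet{saunshi2022}, and bounds on such expansions through sensitivity by \citet{gopalan2016}. The classical polynomial approximation of a matrix inverse \citep{demko1984} has degree proportional to the square root of the condition number, which is of order $\sqrt n\,\sigma/\tau$ under infill. We know of no earlier bound for this problem that is uniform in the sample size and the covariance. The main new tool is a deterministic inequality for the effects of deleting sets of observations (Proposition~\ref{prop:deletion}). Complex interpolation in the error variance then gives the sharp dependence on $\sigma/\tau$.

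\section{Sampling structure and risk}
Let $Z$ be a centered, jointly measurable Gaussian field on a Borel set $D\subset\mathbb R^d$, possibly finite, with continuous covariance $\gamma$ satisfying $\gamma(v,v)\leq\sigma^2$. A sample is a vector $S=(S_1,\ldots,S_n)$ with entries in $D\cup\{*\}$. The symbol $*$ marks an unused slot, and $Z(*)=0$. We observe $O=(S,Y)$, where
\[
 Y_i=Z(S_i)+\epsilon_i
\]
and the errors are independent $N(0,\tau^2)$ variables, independent of $(Z,S)$. We assume $\tau>0$. Since $\sigma$ is only an upper bound, we may also assume $\sigma\geq\tau$.

A law $\mu$ for $S$ is a \emph{standard design} in either of two cases.
\begin{enumerate}
\item[(I)] The $S_i$ are independent, with arbitrary and possibly different laws. This includes independent draws from a density, one draw per stratum, and independent selection of candidate sites with unequal probabilities.
\item[(II)] There are candidate sites $a_1,\ldots,a_n$, each $S_i$ is $a_i$ or $*$, and the used slots form a simple random sample of fixed size.
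\end{enumerate}
The subscript $\mu$ refers to the baseline experiment in which $S\sim\mu$ is independent of $Z$.

A mechanism $q$ is a conditional law of $S$ given the entire field. It has \emph{order $k$} if, for every $B\subset\{1,\ldots,n\}$ with $|B|\leq k$,
\begin{equation}\label{eq:order}
 q(S_B\in\cdot\mid Z)=\mu(S_B\in\cdot)\qquad\text{almost surely}.
\end{equation}
For selection among candidate sites, this fixes the conditional inclusion probabilities of all sets of at most $k$ sites. For continuous sites listed in random order, it fixes the corresponding inclusion densities. Let $\mathcal Q_k$ be the class of mechanisms of order $k$ under which $O$ has its baseline law. No number of independent replicates of $O$ distinguishes two members of $\mathcal Q_k$. The mechanisms of \citet{shirota2026} belong to $\mathcal Q_1$ for a design of type (II).

Fix a probability measure $\nu$ on $D$ and put
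\[
 \Risk_q(J)=\int\E_q\{Z(v)-J(v)\}^2\,\nu(dv)
\]
for a predictor $J(v)=J(v,O)$. This covers both point prediction and integrated risk. With $K=(\gamma(S_i,S_j))_{i,j}$ and $g=(\gamma(S_i,v))_i$, the kriging predictor and its nominal risks are
\[
 I(v)=w^\top Y,\quad w=(K+\tau^2\Id)^{-1}g,\qquad
 R_v=\E_\mu\{Z(v)-I(v)\}^2,\quad R=\Risk_\mu(I).
\]

A working model consists of a continuous covariance $\tilde\gamma$ and an error variance $\tilde\tau^2$, with $\tilde\gamma(v,v)\leq\tilde\sigma^2$ and $0<\tilde\tau\leq\tilde\sigma$. It has its own kriging predictor $J$ and nominal risks $\tilde R_v,\tilde R$, computed as if it were true. Call it \emph{conservative} if $\tilde\gamma-\gamma$ is positive semidefinite and $\tilde\tau\geq\tau$. Multiplying $(\tilde\gamma,\tilde\tau^2)$ by a constant changes neither $J$ nor $\tilde\sigma/\tilde\tau$. For example, if $\gamma$ is Mat\'ern, every Mat\'ern working model of the same smoothness becomes conservative after rescaling, because the ratio of spectral densities is bounded.

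Throughout, $C$ and $c$ denote positive absolute constants whose values may change between statements.

\section{Identical observations and nearly identical risks}
\begin{theorem}\label{thm:upper}
Let $\mu$ be any standard design and let $0<\delta\leq1/2$. If
\[
 k\geq C\,\frac\sigma\tau\log\frac1\delta,
\]
then every $q\in\mathcal Q_k$ satisfies
\begin{equation}\label{eq:upper}
 |\Risk_q(I)-R|\leq\delta R.
\end{equation}
More generally, let $J$ be the kriging predictor of a conservative working model. If $k\geq C(\tilde\sigma/\tilde\tau)\log(1/\delta)$, then $|\Risk_q(J)-\Risk_\mu(J)|\leq\delta\tilde R$ for every $q\in\mathcal Q_k$.
\end{theorem}
In particular, two such predictors are ranked in the same way throughout $\mathcal Q_k$ whenever their baseline risks differ by more than $\delta(\tilde R_1+\tilde R_2)$.

The proof approximates kriging by a sum of terms that each involve at most $k$ observations. It starts from a bound on interactions between deletions which does not depend on $n$.

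\begin{proposition}\label{prop:deletion}
Let $\psi_1,\ldots,\psi_n$ be vectors in a real Hilbert space whose Gram matrix satisfies $Q\succeq\Id$ and $Q_{ii}\leq b$. Let $f_A$ be the orthogonal projection of a fixed vector onto $\operatorname{span}\{\psi_i:i\notin A\}$. Write $f_\emptyset=\sum_iw_i\psi_i$ and $x_B=\sum_{A\subset B}(-1)^{|A|}f_A$. Then, for every $j\geq1$,
\begin{equation}\label{eq:deletion}
 \sum_{|B|=j}\|x_B\|^2\leq(3b)^{2j}\|w\|^2.
\end{equation}
\end{proposition}
\begin{proof}
Put $G=Q^{-1}\preceq\Id$ and write $x_B=\sum_ia^B_i\psi_i$, so that $\|a^B\|\leq\|x_B\|$. Let $B$ be nonempty. For $i\notin B$, the inner product $\ip{f_A}{\psi_i}$ is the same for all $A\subset B$, and hence $\ip{x_B}{\psi_i}=0$. Thus $Qa^B$ is supported on $B$, and its restriction to $B$ is $(G_{BB})^{-1}a^B_B$. For $i\in B$, the projections $f_A$ with $i\in A$ have no $\psi_i$ coefficient. These two observations give
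\begin{equation}\label{eq:recursion}
 \|x_B\|^2=(a^B_B)^\top(G_{BB})^{-1}a^B_B,\qquad
 a^B_i=a^{B\setminus i}_i\quad(i\in B).
\end{equation}
The norm of $(G_{BB})^{-1}$ can be of order $|B|$, so direct iteration would lose a factor $j!$. We avoid that loss with the weights $U(\emptyset)=1$ and
\[
 U(B)=\max\left\{\frac{\det\{G_{BB}-\diag(y_i^2)\}}{\prod_{i\in B}(3-2y_i)}:
 \ y\in[0,\infty)^B,\ \diag(y_i^2)\preceq G_{BB}\right\}.
\]
The feasible set is a compact subset of $[0,1]^B$. The matrix $(G_{BB})^{-1}$ is a Schur complement of $Q$, so it is at most $Q_{BB}$. Taking $y=0$ and using Hadamard's inequality gives
\begin{equation}\label{eq:Ulower}
 U(B)\geq(3b)^{-|B|}.
\end{equation}

Let $y$ be a maximizer and $M=G_{BB}-\diag(y_i^2)$. By \eqref{eq:Ulower}, $M$ is positive definite. The derivative of the logarithm of the objective in $y_i$ is
\[
 -2y_i(M^{-1})_{ii}+\frac{2}{3-2y_i}.
\]
It would be positive if $y_i=0$. Hence $y_i>0$ and $y_i(3-2y_i)(M^{-1})_{ii}=1$. The restriction of $y$ to $B\setminus i$ is feasible for $U(B\setminus i)$, and deleting row and column $i$ multiplies $\det M$ by $(M^{-1})_{ii}$. Therefore
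\[
 U(B\setminus i)\geq U(B)(3-2y_i)(M^{-1})_{ii}=U(B)/y_i.
\]
Since $(G_{BB})^{-1}\preceq\diag(y_i^{-2})$, we obtain
\[
 U(B)^2(G_{BB})^{-1}\preceq\diag\{U(B\setminus i)^2:i\in B\}.
\]
Together with \eqref{eq:recursion}, this yields
\[
 \Sigma_j:=\sum_{|B|=j}U(B)^2\|x_B\|^2
 \leq\sum_{|B|=j}\sum_{i\in B}U(B\setminus i)^2(a_i^{B\setminus i})^2
 \leq\sum_{|A|=j-1}U(A)^2\|a^A\|^2.
\]
The last sum is $\|w\|^2$ for $j=1$ and is at most $\Sigma_{j-1}$ for $j\geq2$. Thus $\Sigma_j\leq\|w\|^2$, and \eqref{eq:Ulower} proves \eqref{eq:deletion}.
\end{proof}

To pass from deletions to random samples, let $S^{-A}$ be $S$ with its entries in $A$ replaced by $*$, and put $\nabla_Bf(S)=\sum_{A\subset B}(-1)^{|A|}f(S^{-A})$. For a standard design, $L^2(\mu)$ has a finite orthogonal decomposition by interaction order, with projections $\Pi_m$, $m\geq0$. For each $i$ it has another, with projections $P^i_l$, $l\geq0$, in which slot $i$ is not counted. Sections~\ref{s:indep} and~\ref{s:srs} define them and verify the following properties.
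\begin{enumerate}
\item[(a)] $P^i_l$ commutes with multiplication by bounded functions of $S_i$. Its range consists of finite sums of square-integrable functions of $S_i$ and at most $l$ other entries.
\item[(b)] $P^i_l$ commutes with $\Pi_m$, and $P^i_l\Pi_m=0$ unless $l\in\{m-1,m\}$. For $m\geq1$, $\sum_iP^i_{m-1}\Pi_m\preceq2m\Pi_m$.
\item[(c)] For bounded measurable $f$ on $(D\cup\{*\})^n$ and $j\geq1$,
\[
 \sum_m\binom mj\|\Pi_mf\|^2\leq4^j\,\E_\mu\sum_{|B|=j}|\nabla_Bf|^2.
\]
\end{enumerate}
These properties extend coordinatewise to functions with values in a separable Hilbert space. Let $\mathcal W_k$ be the closed subspace of square-integrable weight vectors $w'(S)$ with $P^i_lw'_i=0$ for all $i$ and all $l\geq k$. By (a), the predictor $w'^\top Y$ is then a finite sum of terms involving at most $k$ observations each.

\begin{proposition}\label{prop:approx}
Let $\mu$ be standard, $v\in D$, $0<\eta\leq1/2$ and $k\geq C(\sigma/\tau)\log(1/\eta)$. There is $w'\in\mathcal W_k$ such that the kriging weights satisfy
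\[
 \E_\mu\big[(w-w')^\top(K+\tau^2\Id)(w-w')\big]\leq\eta^2R_v.
\]
\end{proposition}
\begin{proof}
Rescale so that $\tau=1$, and let $k\geq2$.

\emph{Step 1: the case $\sigma=1$.} Let $\phi(u)$ denote $Z(u)$ as an element of the separable Hilbert space $H$ spanned by the field. In $H\oplus\mathbb R^n$ put $\psi_i=\phi(S_i)\oplus e_i$. The Gram matrix is $K+\Id$, with diagonal at most $2$, and $f(S)=\sum_iw_i\psi_i$ is the projection of $\phi(v)\oplus0$ onto the span of the $\psi_i$. An unused slot contributes a vector orthogonal to the target and to all the other vectors, so $f(S^{-A})=f_A$. Moreover $\E_\mu\|w\|^2\leq R_v$, since the left side is the contribution of measurement error to the risk. Proposition~\ref{prop:deletion} and (c) give
\[
 \sum_m\binom mj\|\Pi_mf\|^2\leq144^jR_v\qquad(j\geq1).
\]
Multiplying by $288^{-j}$ and summing over $j\geq1$, we find
\begin{equation}\label{eq:tail}
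 \sum_m\{(289/288)^m-1\}\|\Pi_mf\|^2\leq R_v.
\end{equation}

Set $w'_i=\sum_{l<k}P^i_lw_i$ and $f'=\sum_iw'_i\psi_i$. By (a), $(P^i_lw_i)\psi_i=P^i_l(w_i\psi_i)$. By (b), $\Pi_mf'$ equals $\Pi_mf$ for $m<k$, vanishes for $m>k$, and equals $\sum_i\Pi_kP^i_{k-1}(w_i\psi_i)$ for $m=k$. For orthogonal projections $T_i$ and vectors $h_i$, we have $\|\sum_iT_ih_i\|^2\leq\|\sum_iT_i\|\sum_i\|h_i\|^2$. Taking $T_i=\Pi_kP^i_{k-1}$ gives
\[
 \|\Pi_kf'\|^2\leq2k\sum_i\|(P^i_{k-1}w_i)\psi_i\|^2
 \leq4k\sum_i\|(\Pi_{k-1}+\Pi_k)w_i\|^2
 \leq4k\|(\Pi_{k-1}+\Pi_k)f\|^2.
\]
The last step uses that $w$ is the $\mathbb R^n$ component of $f$. Hence \eqref{eq:tail} implies, for an absolute constant $C_1\geq1$,
\begin{equation}\label{eq:noisy}
 \|f-f'\|\leq\frac{(1+2\sqrt k)\sqrt{R_v}}{\{(289/288)^{k-1}-1\}^{1/2}}
 \leq C_1e^{-k/600}\sqrt{R_v}.
\end{equation}
The square of the left side is $\E_\mu[(w-w')^\top(K+\Id)(w-w')]$.

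\emph{Step 2: complex error variances.} Return to general $\sigma\geq1$. Give $L^2(\mu;\mathbb C^n)$ the norm $\|a\|_K^2=\E_\mu[a^*(K+\Id)a]$, which is equivalent to the usual one because $n$ is finite. The map $\zeta\mapsto w^\zeta=(K+\zeta\Id)^{-1}g$ is holomorphic from $\mathbb C\setminus(-\infty,0]$ into this space. We claim that
\begin{equation}\label{eq:complex}
 \|w^{\omega^2}-w^1\|_K\leq\frac{|\omega^2-1|}{2\Re\omega}\sqrt{R_v}\qquad(\Re\omega>0).
\end{equation}
Fix $S$. Let $\lambda_l$ be the positive eigenvalues of $K$ and $g_l$ the corresponding coordinates of $g$. Since $\gamma$ is a covariance, $g$ lies in the range of $K$ and $\gamma(v,v)\geq\sum_lg_l^2/\lambda_l$. The conditional kriging variance therefore satisfies
\[
 \gamma(v,v)-\sum_l\frac{g_l^2}{1+\lambda_l}\geq\sum_l\frac{g_l^2}{\lambda_l(1+\lambda_l)}.
\]
The conditional squared norm of $w^{\omega^2}-w^1$ is
\[
 |\omega^2-1|^2\sum_l\frac{g_l^2}{|\lambda_l+\omega^2|^2(1+\lambda_l)}.
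\]
Now use $|\lambda+\omega^2|^2=(\lambda-|\omega|^2)^2+4\lambda(\Re\omega)^2$ and average over $S$. This proves \eqref{eq:complex}.

\emph{Step 3: interpolation.} Let $F(\zeta)$ be the component of $w^\zeta$ orthogonal to the complexification of $\mathcal W_k$ in this norm. We must bound $d_k=\|F(1)\|_K$. For real $\zeta\geq\sigma^2$, Step 1 applies to the field $Z/\sqrt\zeta$, whose kriging weights are $w^\zeta$. The kriging risk for $Z$ with error variance $\zeta$ is at most $\zeta R_v$, as is seen by using the weights $w^1$. Since $K+\Id\preceq K+\zeta\Id$, \eqref{eq:noisy} gives
\begin{equation}\label{eq:ray}
 \|F(\zeta)\|_K\leq C_1e^{-k/600}\sqrt{\zeta R_v}\qquad(\zeta\geq\sigma^2).
\end{equation}
Put $\alpha=\arcsin(1/\sigma)$. On the strip $\alpha/2\leq\Re z\leq\pi/2$ define
\[
 \omega(z)=\sigma\sin z,\qquad \Phi(z)=\frac{F(\omega(z)^2)}{\{1+\omega(z)\}^2}.
\]
Throughout the strip, $\Re\omega\geq\sigma\sin(\alpha/2)\geq1/2$, so $\Phi$ is holomorphic on a neighborhood of it. By \eqref{eq:complex} and $|\omega-1|\leq|\omega+1|$, its norm is at most $d_k+\sqrt{R_v}$. On the right boundary, $\omega$ is real and at least $\sigma$, so \eqref{eq:ray} bounds the norm by $C_1e^{-k/600}(d_k+\sqrt{R_v})$.

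Apply Hadamard's three-lines theorem to the inner products of $\Phi$ with unit vectors, at $z=\alpha$. There $\omega=1$, and the right boundary has weight $\alpha/(\pi-\alpha)\in[1/(\pi\sigma),1]$. Thus
\[
 d_k\leq4C_1\exp\{-k/(600\pi\sigma)\}\,(d_k+\sqrt{R_v}).
\]
For $k\geq C\sigma\log(1/\eta)$ the factor on the right is at most $\eta/2$, whence $d_k\leq\eta\sqrt{R_v}$. Take $w'$ to be the real part of $w^1-F(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The true model is conservative, so it suffices to prove the second assertion. Fix $v$ and put $T=Z(v)$. Apply Proposition~\ref{prop:approx} to the working model with $\eta=\delta/6$, and let $P=w'^\top Y$. Write $\|\cdot\|_q$ for the $L^2$ norm under $q$. Because the working model is conservative,
\[
 \|J(v)-P\|_\mu^2\leq\eta^2\tilde R_v,\qquad \|T-J(v)\|_\mu^2\leq\tilde R_v.
\]
Both $P$ and $J(v)-P$ are functions of $O$, so their norms are the same under $q$ and $\mu$. The law of $T$ does not depend on the mechanism. Finally, $TP$ is a finite sum of integrable functions of $(Z,S_B,\epsilon)$ with $|B|\leq k$, so \eqref{eq:order} gives $\E_q[TP]=\E_\mu[TP]$. It follows that $\|T-P\|_q=\|T-P\|_\mu$, and therefore
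\[
 \big|\,\|T-J(v)\|_q-\|T-J(v)\|_\mu\big|\leq2\eta\tilde R_v^{1/2}.
\]
The squared norms differ by at most $2\eta(2+2\eta)\tilde R_v\leq\delta\tilde R_v$. Integrate over $v$.
\end{proof}

\noindent\textit{Remark.} Only second moments of the field were used, so the theorem also holds for non-Gaussian fields. Equality of observation laws can be relaxed as well. Suppose that the law of $O$ under $q$ has density at most $\Lambda$ with respect to its baseline law. Doubling the order fixes $\E_qP^2$, and $\|I(v)-P\|_q\leq\sqrt\Lambda\,\|I(v)-P\|_\mu$. Order $C(\sigma/\tau)\log(\Lambda/\delta)$ therefore suffices for \eqref{eq:upper}.

\section{Opposite rankings below the threshold}
The next construction follows \citet{shirota2026} in multiplying a uniform design by a tilt that is invisible in the observations. Here the tilt is built from products of signs along long paths, the usual parity device for obtaining limited independence.

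\begin{theorem}\label{thm:lower}
Let $k\geq1$ and $0<\tau\leq\sigma$. There are a Gaussian field on a finite set with variances at most $\sigma^2$, a prediction site $v$, and a design $\mu$ of independent uniform draws from the other sites, with the following property. There are mechanisms $q^t\in\mathcal Q_k$, $-1\leq t\leq1$, with $1/2\leq dq^t/d\mu\leq3/2$, and a kriging predictor $J$ with $\tilde\gamma=\gamma$ and $\tau^2<\tilde\tau^2\leq2\tau^2$, such that the risks at $v$ satisfy
\begin{align}
 t\{\Risk_{q^t}(I)-R\}&\geq c\,e^{-3k\tau/\sigma}R>0,\label{eq:lower1}\\
 t\{\Risk_{q^t}(I)-\Risk_{q^t}(J)\}&\geq c\,e^{-3k\tau/\sigma}R\label{eq:lower2}
\end{align}
for both $t=1$ and $t=-1$.
\end{theorem}
\begin{proof}
Take $\tau=1$ and $\beta=\sigma/\sqrt2$. For $\zeta>0$ define $r_\zeta\in(0,1)$ and a sequence $\varphi^\zeta$ by
\begin{equation}\label{eq:r}
 \zeta r_\zeta=\beta^2(1-r_\zeta)^2,\qquad \varphi^\zeta_j=(1-r_\zeta)r_\zeta^j\quad(j\geq0).
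\end{equation}
Write $r=r_1$. Then $\log(1/r)=2\operatorname{arsinh}\{1/(2\beta)\}$, so $r\geq2-\sqrt3>1/4$ and $r^2\geq e^{-3/\sigma}$. Put $\ell=k+\lceil2/(1-r)\rceil$.

\emph{The field.} Fix integers $m>\ell$ and $N\geq2$. Take a tree with root $o$ and depth $m$ in which every nonleaf vertex has $N^{m+2}$ children. Let $|a|$ and $a^-$ be the depth and the parent of a vertex $a$. Take independent variables $\theta_a\sim N(0,1)$ at the vertices and an independent $V\sim N(0,1-r)$. The sampling sites are the pairs $(a,\xi)$ with $a\neq o$ and $\xi=\pm1$. Set
\[
 Z(a,\xi)=\beta(\theta_a-\xi N^{-1/2}\theta_{a^-}),\qquad Z(v)=\beta(\theta_o+V).
\]
All variances are at most $\sigma^2$, and the field determines $(\theta,V)$. The number $n$ of draws is $N$ times the number of nonleaf vertices.

Let $d_a$ count the draws at children of $a$. Let $\mathcal C$ consist of $o$ and of all vertices that have been drawn together with all their nonroot ancestors. Let $\mathcal E$ be the event that no vertex of $\mathcal C$ is drawn twice and that $|d_a-N|\leq N^{2/3}$ for every nonleaf $a$. These objects do not depend on the drawn signs. On $\mathcal E$, let $\chi_a$ be the product of the drawn signs along the path from $o$ to $a\in\mathcal C$, and define
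\[
 b_a=\varphi^1_{|a|}N^{-|a|/2}\chi_a\quad\text{if }a\in\mathcal C,\ |a|>\ell,
 \qquad b_a=0\quad\text{otherwise}.
\]

\emph{The mechanisms.} Put
\[
 \frac{dq^t}{d\mu}=1+\frac t2\,h,\qquad h=1_{\mathcal E}\,\sgn(V)\,\sgn\ip b\theta.
\]
Under the baseline, condition on the field, on all the drawn vertices, and on the signs in any set of at most $k$ slots. One of the depths $1,\ldots,k+1$ contains none of the draws in those slots. Reversing every sign drawn at that depth preserves the conditional law and sends $b$ to $-b$. Thus $\E_\mu[h\mid Z,S_B]=0$ for $|B|\leq k$, which proves normalization and \eqref{eq:order}. Also $V$ is symmetric and independent of $(S,\theta,\epsilon)$ under the baseline, so $\E_\mu[h\mid O]=0$. Hence $q^t\in\mathcal Q_k$ exactly, for every $m$ and $N$.

\emph{The risks.} Divide all risks by $\beta^2$. Let $I_\zeta$ be kriging with working error variance $\zeta$, and write $Z(S_i)=\ip{\phi_i}\theta$. Its error divided by $\beta$ is $V+\ip{u^\zeta}\theta$ plus a linear combination of the measurement errors, where
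\begin{equation}\label{eq:u}
 u^\zeta=\Big(\Id+\zeta^{-1}\sum_i\phi_i\phi_i^\top\Big)^{-1}e_o.
\end{equation}
In particular $R=1-r+\E_\mu u^1_o$. When the squared error is multiplied by $h$, only the cross term between $V$ and $\ip{u^\zeta}\theta$ has nonzero mean. Gaussian regression on $\ip b\theta$ gives
\begin{equation}\label{eq:path}
 \Risk_{q^t}(I_\zeta)=\Risk_\mu(I_\zeta)+\frac t2\,\Gamma_\zeta,\qquad
 \Gamma_\zeta=\frac4\pi\sqrt{1-r}\;\E_\mu\Big[1_{\mathcal E}\frac{\ip{u^\zeta}b}{\|b\|}\Big].
\end{equation}
Section~\ref{s:tree} shows that, on letting first $N$ and then $m$ tend to infinity,
\begin{equation}\label{eq:limits}
 R\to\bar R=2(1-r),\qquad
 \Gamma_\zeta\to\bar\Gamma_\zeta=\frac4\pi\sqrt{1-r}\,
 \frac{\sum_{j>\ell}\varphi^\zeta_j\varphi^1_j}{\{\sum_{j>\ell}(\varphi^1_j)^2\}^{1/2}}.
\end{equation}
With $p=r^{\ell+1}$, summing the geometric series gives
\[
 \bar\Gamma_1=\frac{4(1-r)p}{\pi\sqrt{1+r}}\geq0.45\,p\bar R.
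\]
Since $\log(1/r)\leq4(1-r)$, we also have $p\geq e^{-8}r^k/16$.

Let $\lambda=p/160$, choose $\zeta$ so that $1-r_\zeta=(1+\lambda)(1-r)$, and set $J=I_\zeta$. By \eqref{eq:r},
\[
 1<\zeta\leq\frac{(1+\lambda)^2}{1-3\lambda}\leq1+8\lambda,\qquad
 \frac{\varphi^\zeta_j}{\varphi^1_j}\leq e^{\lambda-j\lambda(1-r)}\leq e^{-\lambda}\quad(j>\ell).
\]
Consequently $(\bar\Gamma_1-\bar\Gamma_\zeta)/2\geq(1-e^{-\lambda})\bar\Gamma_1/2\geq0.2\,\lambda p\bar R$. On the other hand, orthogonality of the kriging error and \eqref{eq:complex} give
\[
 0\leq\Risk_\mu(J)-R\leq(\zeta-1)^2R/4\leq16\lambda^2R=0.1\,\lambda pR.
\]
By \eqref{eq:path} and \eqref{eq:limits}, for suitable large $m$ and $N$ the left side of \eqref{eq:lower1} is at least $0.2\,pR$ and that of \eqref{eq:lower2} is at least $0.05\,\lambda pR$. Both are at least $c\,r^{2k}R$, as required.
\end{proof}

Let $k^*(\delta)$ be the least $k\geq1$ for which \eqref{eq:upper} holds for all fields with variances at most $\sigma^2$, all standard designs, all $\nu$ and all $q\in\mathcal Q_k$. Theorems~\ref{thm:upper} and~\ref{thm:lower} give
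\[
 \frac\sigma{3\tau}\log\frac c\delta\leq k^*(\delta)\leq C\,\frac\sigma\tau\log\frac1\delta.
\]
Below this threshold the ambiguity can be substantial. The proof of \eqref{eq:lower1} also works with $\ell=k$ and with densities $1\pm h$. For any fixed $k$, the resulting relative change $\bar\Gamma_1/\bar R$ tends to $\sqrt2/\pi$ as $\sigma/\tau\to\infty$. The true risk can thus lie 45 percent above or below its nominal value with no change in the observation law.

\section{Preferential baselines and unconstrained observation laws}
We now drop the constraint on the law of $O$. In exchange for a logarithm of $n$, the baseline may be preferential and the working model may be unrelated to the field.

\begin{theorem}\label{thm:free}
Let $Z$ be any jointly measurable random field with $M^2=\tau^2+\E\sup_DZ^2<\infty$. Let $q^0$ be a mechanism whose conditional law given $Z$ is almost surely a standard design, which may depend on $Z$. Let $J$ be the kriging predictor of any working model, put $\kappa=\tilde\sigma/\tilde\tau$, and let $0<\delta\leq1/2$. Suppose that $q$ and $q^0$ give the same conditional law of $S_B$ given $Z$ whenever $|B|\leq k$, where $k\geq C\kappa\log(n\kappa/\delta)$. Then
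\begin{equation}\label{eq:free}
 |\Risk_q(J)^{1/2}-\Risk_{q^0}(J)^{1/2}|\leq\delta M.
\end{equation}
Conversely, let $k\geq1$, $0<\tau\leq\sigma$, and let $n$ be a multiple of $k+1$. There are a Gaussian field on $2n+1$ sites with variances at most $\sigma^2$, a prediction site, a design $\mu$ of type (I), and a mechanism $q$ of order $k$, such that
\begin{equation}\label{eq:freelower}
 \Risk_q(I)\geq\frac{n\,e^{-3(k+1)\tau/\sigma}}{2(k+2)^2}\,R,\qquad
 \frac{\sigma^2}{2(k+2)}\leq R\leq\sigma^2.
\end{equation}
\end{theorem}
\begin{proof}
Rescale the working model so that $\tilde\tau=1$. Fix $v$ and condition on the surface $Z=z$. Let $\tilde Q=\tilde K+\Id$ and $w=\tilde Q^{-1}\tilde g$. Apply Proposition~\ref{prop:approx} to the working model and the design $q^0(\cdot\mid z)$, with $\eta=\delta/(3n\kappa^2)$. This gives $w'\in\mathcal W_j$ for an integer $j$ with $2j+2\leq k$, if $C$ is large enough. Fix a representation of each $w'_i$ as in (a), so that it is defined for every sample, and put $P=w'^\top Y$.

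Each coordinate of the residual $\varrho=\tilde g-\tilde Qw'=\tilde Q(w-w')$ is a sum of square-integrable functions of at most $j+1$ entries of $S$. Thus $\|\varrho\|^2$ has the same conditional mean under $q$ and $q^0$. Since $\Id\preceq\tilde Q\preceq(1+n\kappa^2)\Id$ and $\tilde R_v\leq\kappa^2$, under either mechanism
\[
 \E[\|w-w'\|^2\mid z]\leq\E[\|\varrho\|^2\mid z]\leq(1+n\kappa^2)\eta^2\kappa^2.
\]
With $M_z^2=\tau^2+\sup z^2$, it follows that $\E[\{J(v)-P\}^2\mid z]\leq2n^2\kappa^4\eta^2M_z^2$. The conditional mean of $\{z(v)-P\}^2$ is also common to both mechanisms, as each of its terms involves at most $2j$ entries. The two conditional root mean squared errors of $J(v)$ therefore differ by at most $2\sqrt2\,n\kappa^2\eta M_z\leq\delta M_z$. Minkowski's inequality over $(z,v)$ proves \eqref{eq:free}.

For the converse, take $\tau=1$ and use $\beta$ and $r$ from the proof of Theorem~\ref{thm:lower}. Put $m=k+1$ and $L=n/m$. With independent standard normal variables $\theta_{l,j}$, $1\leq l\leq L$, $0\leq j\leq m$, define
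\[
 Z(l,j,\xi)=\beta(\theta_{l,j}-\xi\theta_{l,j-1})\quad(j\geq1,\ \xi=\pm1),\qquad
 Z(v)=\beta L^{-1/2}\sum_l\theta_{l,0}.
\]
The baseline chooses one uniform sign $\xi_{l,j}$ independently in each stratum $(l,j)$. Write $\chi_{l,j}=\prod_{i\leq j}\xi_{l,i}$. Let $q$ choose the signs uniformly subject to $\chi_{l,m}=\sgn\theta_{l,m}$ for all $l$. Given the field, any $k$ signs are then independent and uniform, so $q$ has order $k$.

As in \eqref{eq:u}, the kriging error is $\beta L^{-1/2}\sum_{l,j}u_j\chi_{l,j}\theta_{l,j}$ plus a centered measurement-error term, and $R=\beta^2u_0$. Here $(\Id+\beta^2\Delta)u=e_0$, where $\Delta$ is the Laplacian of the path $0,\ldots,m$. By \eqref{eq:r}, $u_j$ is proportional to $r^j+r^{2m+1-j}$, and summing the equations gives $\sum_ju_j=1$. Hence $1/(m+1)\leq u_0\leq1$ and $u_m\geq r^mu_0$. Under $q$, the product $\chi_{l,j}\theta_{l,j}$ has mean zero for $j<m$ and mean $\sqrt{2/\pi}$ for $j=m$. The squared bias alone gives
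\[
 \Risk_q(I)\geq\frac2\pi\,\beta^2Lu_m^2\geq\frac2\pi\,\frac{n\,r^{2m}}{m(m+1)}\,R,
\]
which proves \eqref{eq:freelower}.
\end{proof}

Fix $\sigma$ and $\tau$. In the last example $M^2=O(\log n)$, while $k\leq(\sigma/4\tau)\log n$ gives a true risk of at least $n^{1/4-o(1)}$. The order $(\sigma/\tau)\log n$ in \eqref{eq:free} is therefore necessary up to a constant factor. Comparison with Theorem~\ref{thm:upper} shows what the observation law contributes: it removes the dependence on the sample size.

\section{Scope and implications}
Theorem~\ref{thm:upper} limits the effect of preferential sampling that leaves no trace in the data. If such sampling changes the risk of kriging by a fixed fraction, some set of $O(\sigma/\tau)$ slots must already depend on the field, however large the survey. Theorem~\ref{thm:lower} shows that no fixed order is enough as the measurement error tends to zero.

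Theorem~\ref{thm:free} applies to the fixed-size version of the model of \citet{diggle2010}, in which sites are conditionally independent with density proportional to an exponential of the field. Risk comparisons between kriging predictors made under that model carry over, within the tolerance in \eqref{eq:free}, to any whole-design mechanism that agrees with it to logarithmic order. This includes kriging with adjusted parameters, as used by \citet{hsiao2025}, once the parameters are held fixed and the working mean is subtracted. Parameter estimation, studied for example by \citet{lu2025}, is not treated here, nor are nonlinear posterior means.

The absolute constants are large and have not been optimized. The lower bounds concern point prediction for specially constructed covariances, and a particular field may need a much lower order. We have not determined whether a common observation law also removes the factor $\log n$ when the baseline is itself preferential.

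\paragraph{Supplementary material.}
Sections~\ref{s:indep} and~\ref{s:srs} verify properties (a)--(c), and Section~\ref{s:tree} proves \eqref{eq:limits}. No data or numerical experiments are used.

\begingroup
\raggedright
\endgroup

\clearpage
\appendix
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\section*{Supplement}

\section{Projections for independent designs}\label{s:indep}
Let $E_i$ integrate out $S_i$. The Hoeffding decomposition \citep{efron1981} consists of the mutually orthogonal projections $H_A=\prod_{i\in A}(1-E_i)\prod_{i\notin A}E_i$, which sum to the identity. Define
\[
 \Pi_m=\sum_{|A|=m}H_A,\qquad P^i_l=\sum_{|A\setminus i|=l}H_A.
\]
For $i\notin A$, the operator $H_A+H_{A\cup i}$ does not involve $E_i$, and its range consists of functions of $S_{A\cup i}$. This proves (a). Property (b) follows from the definitions, with $\sum_iP^i_{m-1}\Pi_m=m\Pi_m$.

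For (c), the projection $\prod_{i\in B}(1-E_i)=\sum_{A\supset B}H_A$ annihilates $f(S^{-A})$ for every nonempty $A\subset B$. It therefore takes the same value at $f$ and at $\nabla_Bf$, and
\[
 \sum_m\binom mj\|\Pi_mf\|^2
 =\sum_{|B|=j}\Big\|\prod_{i\in B}(1-E_i)f\Big\|^2
 \leq\sum_{|B|=j}\|\nabla_Bf\|^2.
\]

\section{Projections for simple random sampling}\label{s:srs}
Identify a sample with its set $A$ of used slots. Under $\mu$ this set has a fixed size $s$. Write $x_i=1\{i\in A\}$. We use the following standard facts \citep{sagan2001,filmus2016}. Under permutations of the slots, $L^2(\mu)$ is the orthogonal sum of inequivalent irreducible subspaces $V_m$, $0\leq m\leq\min(s,n-s)$. The space $V_m$ has type $(n-m,m)$ and dimension $\binom nm-\binom n{m-1}$, and is spanned by the products $\prod_{b=1}^m(x_{i_b}-x_{i'_b})$ over $m$ disjoint pairs. Under the stabilizer of one slot, $V_m$ splits into one copy each of the types $(n-1-l,l)$ with $l\in\{m-1,m\}$, omitting any that is not a partition.

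Let $\Pi_m$ project onto $V_m$. Let $P^i_l$ project onto the isotypic component of type $(n-1-l,l)$ for the stabilizer of $i$. Both $\Pi_m$ and multiplication by $x_i$ commute with that stabilizer, and hence with $P^i_l$. On each of the sets $\{x_i=0\}$ and $\{x_i=1\}$, a function in the range of $P^i_l$ is a polynomial of degree at most $l$ in the other indicators. This proves (a), and the splitting rule gives the first assertion of (b). The self-adjoint operator $\sum_iP^i_{m-1}\Pi_m$ commutes with all permutations, so it is a multiple of $\Pi_m$. Comparing traces, the multiple is
\[
 n\,\frac{\binom{n-1}{m-1}-\binom{n-1}{m-2}}{\binom nm-\binom n{m-1}}
 =m\,\frac{n-2m+2}{n-2m+1}\leq2m.
\]
This completes (b).

For (c), assume $j\leq\min(s,n-s)$, since otherwise the left side vanishes. Given $A$, choose distinct $i_1,\ldots,i_j\in A$ and distinct $i'_1,\ldots,i'_j\notin A$ uniformly. For $T\subset\{1,\ldots,j\}$, let $A^T$ be $A$ with $i_b$ replaced by $i'_b$ for all $b\in T$. Define
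\[
 \mathcal D(f)=\binom sj\,\E\Big|\sum_T(-1)^{|T|}f(A^T)\Big|^2.
\]
Put $B^T=\{i_b:b\notin T\}\cup\{i'_b:b\in T\}$. The inner sum is unchanged if $f(A^T)$ is replaced by $\nabla_{B^T}f(A^T)$. Indeed, a term in which the $b$th element has been deleted does not depend on whether $b\in T$, so it cancels. Each pair $(A^T,B^T)$ consists of a uniform sample and a uniform $j$-subset of it. Minkowski's inequality gives
\[
 \mathcal D(f)\leq4^j\,\E_\mu\sum_{|B|=j}|\nabla_Bf|^2.
\]

The quadratic form $\mathcal D$ on $L^2(\mu)$ is permutation invariant, so $\mathcal D(f)=\sum_m\lambda_m\|\Pi_mf\|^2$ for some $\lambda_m\geq0$. It remains to prove $\lambda_m\geq\binom mj$ for $m\geq j$. Take $f=\prod_{b=1}^m(x_{2b-1}-x_{2b})\in V_m$. If $f(A)\neq0$, then $A$ contains exactly one member of each pair. With conditional probability $\binom mj/\binom sj$, all of $i_1,\ldots,i_j$ are among these $m$ members. In that case $f(A^T)$ is nonzero only if each of the $|T|$ pairs that lost a member has gained its other member, and then $f(A^T)=(-1)^{|T|}f(A)$. Every nonzero term of the inner sum thus equals $f(A)$, including the term $T=\emptyset$. Hence $\mathcal D(f)\geq\binom mj\|f\|^2$, which proves (c).

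\section{Limits in the tree construction}\label{s:tree}
Fix $m$ and let $N\to\infty$. For a nonleaf vertex, $d_a$ is binomial with mean $N$, so $\Pr(|d_a-N|>N^{2/3})\leq2\exp(-N^{1/3}/3)$. The number of vertices is polynomial in $N$. The expected number of draws at a given nonroot vertex is $N^{-m-1}$. By a union bound over slots, a given vertex of depth $j$ belongs to $\mathcal C$ and is drawn twice with probability at most $N^{-(m+1)(j+1)}$. There are $N^{(m+2)j}$ such vertices, so summing over $1\leq j\leq m$ gives at most $m/N$. Therefore $\mu(\mathcal E)\to1$.

On $\mathcal E$, the set $\mathcal C$ has $N^j\{1+o(1)\}$ vertices of depth $j$, uniformly over the sample. Define
\[
 \hat u^\zeta_a=\varphi^\zeta_{|a|}N^{-|a|/2}\chi_a\quad(a\in\mathcal C),\qquad
 \hat u^\zeta_a=0\quad(a\notin\mathcal C),
\]
and let $A_\zeta=\Id+\zeta^{-1}\sum_i\phi_i\phi_i^\top$. A drawn vertex lies in $\mathcal C$ exactly when its parent does, so $A_\zeta\hat u^\zeta$ vanishes outside $\mathcal C$. At $a\in\mathcal C$ of depth $j$, direct multiplication gives
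\[
 (A_\zeta\hat u^\zeta)_a=N^{-j/2}\chi_a\Big\{\varphi^\zeta_j
 +\frac{\beta^2}\zeta(\varphi^\zeta_j-\varphi^\zeta_{j-1})1_{j\geq1}
 +\frac{\beta^2}\zeta\,\frac{d_a}N(\varphi^\zeta_j-\varphi^\zeta_{j+1})\Big\},
\]
where $d_a=0$ at leaves. By \eqref{eq:r}, $(\beta^2/\zeta)(\varphi^\zeta_j-\varphi^\zeta_{j+1})=r_\zeta^{j+1}$. Hence
\[
 (A_\zeta\hat u^\zeta-e_o)_a=N^{-j/2}\chi_a\,(d_a/N-1)\,r_\zeta^{j+1}.
\]
The nonleaf vertices contribute $o(1)$ to the squared norm of this residual, and the leaves contribute $r_\zeta^{2m+2}+o(1)$. Since $A_\zeta\succeq\Id$,
\[
 \|u^\zeta-\hat u^\zeta\|\leq r_\zeta^{m+1}+o(1)
\]
uniformly on $\mathcal E$. Also, uniformly on $\mathcal E$,
\[
 \hat u^1_o=1-r,\qquad
 \ip{\hat u^\zeta}b\to\sum_{\ell<j\leq m}\varphi^\zeta_j\varphi^1_j,\qquad
 \|b\|^2\to\sum_{\ell<j\leq m}(\varphi^1_j)^2.
\]
Finally, $\|u^\zeta\|\leq1$ for every sample, so the complement of $\mathcal E$ is negligible. Letting $m\to\infty$ shows that $\limsup_N|R-\bar R|$ and $\limsup_N|\Gamma_\zeta-\bar\Gamma_\zeta|$ both tend to zero. This is \eqref{eq:limits}.
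\end{document}
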